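# An Uncertainty Principle for Pre Density Models: The Sharp Sample Size $(e/2)^d$

Claude

*Autonomous unpublished manuscript*

## Abstract

The SOSREP estimator of Kozdoba, Perets and Mannor fits the square root of a density by kernel regularised maximum likelihood, and is intended for high dimensional data. We determine how small its sample size $N$ can be as the dimension $d$ grows. Take any density, and any translation invariant kernel that is chosen before sampling and whose norm dominates the $L_2$ norm. If $N\le (e/2)^d e^{-\omega(d^{1/3})}$, then the positive cone estimator, without renormalisation, has expected $L_2$ error at least $1/2-o(1)$. The constant $e/2$ is optimal, since the Sobolev kernel of least order attains it on isotropic Gaussians. For i.i.d. coordinates with finite variance, entropy $h$ and finite Fisher information $I$, we also find the exact threshold of the global minimiser with Sobolev kernels. Its Hellinger error under the best tuning jumps from maximal to vanishing at $N^{1/d}=e^h\sqrt{eI/8\pi}$.

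## 1 Introduction

Non parametric density estimators are usually analysed in a fixed dimension, with the sample size tending to infinity. Such results do not say when an estimator starts to work, which is the first question in high dimension.

Let $x_1,\dots,x_N$ be i.i.d. samples from a density $p=v^2$ on $\mathbb R^d$. Kozdoba, Perets and Mannor (2023) estimate $v$ by minimising

$$L(f)=-\frac1N\sum_{i=1}^N\log f^2(x_i)+\|f\|_{\mathcal H}^2 \tag{1}$$

over a Reproducing Kernel Hilbert Space (RKHS) $\mathcal H$. They call this estimator SOSREP, and their main choice of kernel is a Sobolev kernel called SDO. The objective is convex on the cone of functions that are positive at the samples. They prove that the minimiser on this cone converges to $v$ in $L_2$, for fixed $d$ and smooth compactly supported $v\ge0$.

In this paper we ask how far the sample size in that theorem can be lowered, given complete freedom to choose a favourable density and a kernel suited to it.

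First, we show that there is a universal limit. For every density, and every translation invariant kernel with $\|f\|_2\le\|f\|_{\mathcal H}$, the cone estimator needs $(e/2)^de^{-O(d^{1/3})}$ samples to have small $L_2$ error. The kernel may depend on the true density. The constant $e/2\approx1.359$ is that of the entropic uncertainty principle.

Next, we show that the limit is attained. With the SDO kernel of least order, the cone estimator learns an isotropic Gaussian from $b^d$ samples for every $b>e/2$. Thus no other kernel in the class, on any density, has a better exponent than SDO has on the Gaussian.

Finally, for regular i.i.d. coordinates we compute the exact exponent of the global minimiser of (1) with SDO kernels. It exceeds $\log(e/2)$ by half the logarithmic deficit in Stam's inequality.

Section 2 discusses earlier work, Section 3 fixes the setting, Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material.

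## 2 Literature and Related Work

Penalised likelihood for the root of a density is due to Good and Gaskins (1971). In one dimension, consistency was studied by Klonias (1984) and rates by Eggermont and LaRiccia (1999). Kozdoba et al. (2023) treat every fixed dimension, without a sample size bound. They leave the interaction between the kernel and the estimator as a question.

The closest work on the role of dimension is Agarwal and Agarwal (2026). They study band limited maximum likelihood, which is (1) with a sinc kernel. They suggest that its effective number of parameters is a product of spatial and spectral volumes, and measure a growth of about $1.85^d$ in experiments with $d\le8$. They present this count as a heuristic. The same product of volumes appears in our proofs, and our general lower bounds include their kernel.

Biroli and Mézard (2024) analyse ordinary kernel density estimators when $d^{-1}\log N$ is fixed, which is also our regime. McDonald (2017) proves minimax bounds in growing dimension. Minimax bounds concern the hardest density of a class, whereas Theorem 1 below holds at each density.

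Several of our tools are classical. Lemma 5 is a routine consequence of the sharp Hausdorff–Young inequality of Beckner (1975), in the spirit of Donoho and Stark (1989). Projecting one sample vector away from the others is a standard device of random matrix theory. Rakhlin and Zhai (2019) used the fact that interpolation is cheap in Sobolev spaces of least order, and we quantify this with the usual Fourier minorant method (Wendland, 2005, Chapter 12).

## 3 The Basic Framework

### 3.1 Kernels

Write $\hat f(z)=\int f(x)e^{-2\pi i\langle x,z\rangle}dx$. For $A\subset\mathbb R^d$, let $|A|$ be its volume and $P(A)=\int_Ap$. The volume $\omega_d$ of the unit ball satisfies $\omega_d\le(2\pi e/d)^{d/2}$, with equality up to a factor $e^{o(d)}$.

We call a kernel $k(x-y)$ *admissible* if $\hat k$ is even and integrable, $0\le\hat k\le1$, and $k_0:=k(0)>0$. Its RKHS of real functions has norm
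$$\|f\|_{\mathcal H}^2=\int|\hat f|^2/\hat k\ \ge\ \|f\|_2^2 .$$
Examples are band limited kernels, for which $\hat k$ is an indicator, and Gaussian, Laplace and Matérn kernels scaled to have integral one.

The SDO kernel of integer order $m>d/2$ and parameter $a=(2\pi\rho)^{-2m}$ is the admissible kernel
$$\hat k(z)=\frac1{1+(|z|/\rho)^{2m}}.$$
It satisfies

$$\omega_d\rho^d\le k_0\le(d+1)\,\omega_d\rho^d,\qquad \|k\|_2^2\ge \frac{k_0}{d+1}. \tag{2}$$

Indeed, put $\theta=d/2m\le d/(d+1)$. Then $k_0/(\omega_d\rho^d)=\int_0^\infty(1+t^{1/\theta})^{-1}dt=\pi\theta/\sin\pi\theta$, which lies in $[1,(1-\theta)^{-1}]$. Integration by parts gives $\int\hat k^2=(1-\theta)k_0$.

We always use the exact kernel, and not a sampled approximation of it.

### 3.2 The Two Estimators

The samples are almost surely distinct. The functions $k_{x_i}=k(\cdot-x_i)$ are then linearly independent, since a nontrivial exponential sum vanishes only on a null set. For each pattern of signs of $(f(x_i))_{i\le N}$, the objective is strongly convex and has a unique minimiser.

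The *cone estimator* $u^+$ is the minimiser with all signs positive. This is the estimator in the consistency theorem of Kozdoba et al. The *global estimator* $u^*$ is any global minimiser of (1). For either estimator, stationarity gives

$$\langle u,g\rangle_{\mathcal H}=\frac1N\sum_{i}\frac{g(x_i)}{u(x_i)}\quad\text{for all }g\in\mathcal H. \tag{3}$$

In particular, $\|u\|_2\le\|u\|_{\mathcal H}=1$.

## 4 Sample Size Thresholds

Kernels may depend on $d$, $N$ and $p$, but not on the sample.

### 4.1 The Universal Bound and Its Sharpness

**Theorem 1.** *Let $k$ be admissible, and let $p=v^2$ be any density on $\mathbb R^d$. If $s>0$ and $N\le(e/2)^de^{-2s}$, then*
$$\mathbb E\|u^+-v\|_2\ \ge\ \frac12-5\exp\Big(-\frac{s^{3/2}}{3\sqrt d}\Big).$$

In the remaining theorems, $d\to\infty$ and $N^{1/d}\to b\in[1,\infty)$, and we take $v=\sqrt p$.

**Theorem 2.** *Let $p$ be an isotropic Gaussian density, and let $b>e/2$. For the SDO kernel with $m=\lfloor d/2\rfloor+1$ and a suitable $a=a(d)$, we have $\|u^+-v\|_2\to0$ in probability.*

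Thus $e/2$ cannot be replaced by a larger constant in Theorem 1.

### 4.2 Log-Concave and Product Densities

For regular densities, the failure below the threshold is complete. Call a sequence of random variables $Z_d$ *negligible* if, for some $c>0$ and all large $d$,
$$\Pr(|Z_d|>e^{-cd})\le e^{-cd}.$$

**Theorem 3.** *Let $p$ be log-concave, $k$ admissible, and $b<e/2$. Then $\int|u|v$ is negligible, both for $u=u^+$ and for $u=u^*$.*

Now let $q$ be a density on $\mathbb R$ with finite variance, such that $\sqrt q$ has a weak derivative in $L_2$. Set
$$h=-\int q\log q,\qquad I=4\int\big((\sqrt q)'\big)^2,\qquad b(q)=\frac e2\sqrt{\frac{e^{2h}I}{2\pi e}}.$$

**Theorem 4.** *Let $p=q^{\otimes d}$, and use SDO kernels of arbitrary orders $m=m(d)>d/2$.*

*(i) If $b<b(q)$, then for every choice of $a(d)$ and for both estimators, $\int|u|v/\|u\|_2$ is negligible.*

*(ii) If $b>b(q)$, then $\big\||u^*|-v\big\|_2\to0$ in probability for a suitable $a(d)$.*

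In words, below $b(q)$ the estimated density is asymptotically singular with respect to the truth, even after exact normalisation. Above $b(q)$, the global estimator is Hellinger consistent.

Stam's inequality says that $e^{2h}I\ge2\pi e$, with equality only for Gaussians (Stam, 1959; Carlen, 1991). For example, $b(q)$ is about $1.359$ for Gaussian, $1.403$ for logistic, and $1.788$ for Laplace coordinates.

The constants in Theorems 3 and 4(i) do not depend on the kernel. By a union bound, these conclusions survive any data dependent selection among $e^{o(d)}$ such kernels listed in advance. This includes tuning $a$ on a grid by Fisher divergence.

## 5 Conclusion

Over all densities and admissible kernels, the least sample size at which the cone estimator is consistent is $(e/2+o(1))^d$, and the SDO kernel achieves it.

Two restrictions remain. Theorems 1 and 3 concern the estimator without renormalisation, as does the consistency theorem of Kozdoba et al. This makes no difference for band limited kernels, where $\|u\|_2=1$, and Theorem 4(i) allows renormalisation. Also, we prove that the cone estimator attains $b(q)$ only for Gaussian $q$. Whether it does so for every $q$ is open.

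# Supplementary Material

## A Overview of the Proofs

We split space according to whether $Np(x)$ is much smaller than $k_0$. Where it is, the samples are sparse at the resolution of the kernel. The estimator then puts a separate bump at each sample, and these bumps are almost orthogonal to $v$. The remaining region has volume at most about $N/k_0$. By the uncertainty principle, no unit vector of $\mathcal H$ has much mass there unless $N$ is about $(e/2)^d$ or larger.

The difficulty is that $k$ may change sign. The kernel matrix may be nearly singular, and a few of the weights $1/u(x_i)$ in (3) may be huge. Lemma 6 avoids estimating these weights. It builds a test function that is close to the sum of the bumps and is non-negative at *every* sample.

Section B proves Theorem 1. Section C proves the upper bounds. Section D makes the bump argument uniform over signs and proves the remaining lower bounds.

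We use symmetrisation and contraction in the following form (Ledoux and Talagrand, 1991, Chapters 4 and 6). For i.i.d. $y_i$, independent uniform signs $\sigma_i$, and a separable class $\mathcal F$ with integrable envelope,

$$\mathbb E\sup_{f\in\mathcal F}\sum_i\big(|f(y_i)|-\mathbb E|f(y_i)|\big)\le2\,\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_if(y_i). \tag{4}$$

The same bound holds without the absolute values.

## B The Universal Lower Bound

In this section, unmarked norms and inner products of functions are those of $\mathcal H$.

### B.1 The Uncertainty Principle

**Lemma 5.** *Let $k$ be admissible, $0<s<d$, and $k_0|A|\le(e/2)^de^{-s}$. Then for all $f\in\mathcal H$,*
$$\|f1_A\|_2\le\exp\Big(-\frac{s^{3/2}}{3\sqrt d}\Big)\|f\|.$$

*Proof.* Let $\theta=\sqrt{s/d}$, $r=2/(1+\theta)$ and $r'=2/(1-\theta)$. Beckner's inequality states that $\|\hat g\|_{r'}^2\le C_\theta^d\|g\|_r^2$, where $C_\theta=r^{1/r}/r'^{1/r'}$. Expanding the logarithms,
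$$\log C_\theta=-\theta\log\frac e2+\sum_{j\ge1}\frac{\theta^{2j+1}}{2j(2j+1)}\le-\theta\log\frac e2+\frac{\theta^3}3,$$
because the coefficients of the series sum to $1-\log2<1/3$. For $g$ supported in $A$, two applications of Hölder's inequality give
$$\int\hat k|\hat g|^2\le\|\hat k\|_{1/\theta}\|\hat g\|_{r'}^2\le(k_0|A|)^\theta C_\theta^d\|g\|_2^2\le e^{-\theta s+d\theta^3/3}\|g\|_2^2 .$$
The last exponent equals $-2s^{3/2}/(3\sqrt d)$. Now take $g=f1_A$ in the inequality $\langle f,g\rangle_2^2\le\|f\|^2\int\hat k|\hat g|^2$. ∎

### B.2 A Non-Negative Test Function

Given $\delta\in(0,1]$, define the sparse region, its mass, and its bumps by
$$O=\{p\le\delta k_0/N\},\qquad\beta=P(O),\qquad\xi_i=1_O(x_i)\,k_{x_i}/\sqrt{k_0}.$$
The $\xi_i$ are i.i.d. and have norm at most $1$. For each fixed $g\in\mathcal H$,

$$\mathbb E\langle g,\xi_i\rangle^2=\frac1{k_0}\int_Opg^2\le\frac\delta N\|g\|^2. \tag{5}$$

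For $g\in L_2$, the functional $\langle g,\cdot\rangle_2$ has norm at most $\|g\|_2$ on $\mathcal H$. Hence (5) also holds with the inner product and norm of $L_2$.

Let $\psi_i$ be the component of $\xi_i$ orthogonal to $V_i=\operatorname{span}\{k_{x_j}:j\ne i\}$. This span includes the samples outside $O$. Set
$$\Phi=\frac1{\sqrt N}\sum_i\xi_i,\qquad\Psi=\frac1{\sqrt N}\sum_i\psi_i .$$
By orthogonality,

$$\Psi(x_i)=\sqrt{k_0/N}\,\|\psi_i\|^2\ge0,\qquad\langle\Phi,\Psi\rangle=\frac1N\sum_i\|\psi_i\|^2. \tag{6}$$

**Lemma 6.** *We have $\beta-\delta\le\mathbb E\|\psi_i\|^2\le\beta$ and $\mathbb E\|\Phi-\Psi\|^2\le4\delta$.*

*Proof.* The space $V_i$ is independent of $\xi_i$ and has dimension less than $N$. Summing (5) over an orthonormal basis of $V_i$ gives $0\le\mathbb E(\|\xi_i\|^2-\|\psi_i\|^2)\le\delta$. This is the first claim.

Taking $g=\mathbb E\xi_1$ in (5) gives $\mathbb E\langle\xi_1,\xi_2\rangle=\|\mathbb E\xi_1\|^2\le\delta/N$. We show that also $\mathbb E\langle\psi_1,\psi_2\rangle\le\delta/N$.

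Condition on $x_3,\dots,x_N$. Let $y_1,y_2$ be the components of $\xi_1,\xi_2$ orthogonal to $k_{x_3},\dots,k_{x_N}$. They are conditionally i.i.d. Put $c=\langle y_1,y_2\rangle$. If both are nonzero, then $x_1,x_2\in O$, and
$$\psi_1=y_1-\frac{c\,y_2}{\|y_2\|^2},\qquad\psi_2=y_2-\frac{c\,y_1}{\|y_1\|^2}.$$
Using $|c|\le\|y_1\|\|y_2\|$ and then the AM–GM inequality,
$$\langle\psi_1,\psi_2\rangle=-c+\frac{c^3}{\|y_1\|^2\|y_2\|^2}\le-c+\frac12\Big\langle\frac{y_1}{\|y_1\|},\xi_2\Big\rangle^2+\frac12\Big\langle\frac{y_2}{\|y_2\|},\xi_1\Big\rangle^2 .$$
If $y_1$ or $y_2$ vanishes, the two outer expressions are zero, with the convention $0/\|0\|=0$. The conditional mean of $c$ is the squared norm of the conditional mean of $y_1$, so it is non-negative. Each square has conditional mean at most $\delta/N$, by (5). This proves the bound.

Consequently $\mathbb E\|\Phi\|^2$ and $\mathbb E\|\Psi\|^2$ are at most $\beta+\delta$. By (6), $\mathbb E\langle\Phi,\Psi\rangle\ge\beta-\delta$. The second claim follows. ∎

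### B.3 Proof of Theorem 1

Take $\delta=e^{-s}$, and note that $N\ge1$ forces $s<d$. Write $u=u^+$, $t_i=\sqrt{N/k_0}\,u(x_i)>0$, and $B=\langle\Phi,\Psi\rangle\le1$. By (3), (6) and AM–GM,
$$\langle u,\Phi+\Psi\rangle=\frac1N\sum_{x_i\in O}\Big(t_i+\frac{\|\psi_i\|^2}{t_i}\Big)\ge\frac2N\sum_i\|\psi_i\|\ge2B .$$
Since $\|\frac12(\Phi+\Psi)\|^2=B+\frac14\|\Phi-\Psi\|^2$, we obtain
$$\big\|u-\tfrac12(\Phi+\Psi)\big\|^2\le1-B+\tfrac14\|\Phi-\Psi\|^2 .$$
Thus $\|u-\Phi\|\le\sqrt{1-B}+\|\Phi-\Psi\|$, and Lemma 6 gives
$$\mathbb E\|u-\Phi\|\le\sqrt{1-\beta}+3\sqrt\delta .$$

Now decompose
$$\langle u,v\rangle_2=\langle u,v1_{O^c}\rangle_2+\langle u-\Phi,v1_O\rangle_2+\langle\Phi,v1_O\rangle_2 .$$
We have $k_0|O^c|\le N/\delta\le(e/2)^de^{-s}$, so Lemma 5 bounds the first term. The second term is at most $\sqrt\beta\,\|u-\Phi\|$. The third has mean at most $\sqrt\delta$, by (5) in $L_2$. Therefore
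$$\mathbb E\langle u,v\rangle_2\le e^{-s^{3/2}/(3\sqrt d)}+\sqrt{\beta(1-\beta)}+4e^{-s/2}\le\frac12+5e^{-s^{3/2}/(3\sqrt d)} .$$
Finally, $\|u-v\|_2\ge\langle v-u,v\rangle_2=1-\langle u,v\rangle_2$. ∎

## C The Upper Bounds

From now on $v=\sqrt p$, and $d$ is large.

### C.1 Typical Sets

Let $\tau=\exp\int p\log p$ and $A_t=\{\tau e^{-td}\le p\le\tau e^{td}\}$. For the densities of Theorems 2–4 and each fixed $t>0$,

$$|A_t|\le e^{td}/\tau,\qquad P(A_t^c)\le e^{-cd}\ \text{ for some }c>0. \tag{7}$$

The first bound is immediate. For log-concave $p$, the second follows from Bobkov and Madiman (2011, Theorem 1.2). That theorem gives $P(|\log(p/\tau)|\ge s\sqrt d)\le3e^{-c_0s^2}$ for $0\le s\le2\sqrt d$, with a universal $c_0>0$.

For $p=q^{\otimes d}$ it is Chernoff's bound, since $\log q$ has exponential moments of orders $\pm1/2$ under $q$. Indeed, $q$ is bounded by the Sobolev embedding, and $\int\sqrt q<\infty$ by Cauchy–Schwarz and finite variance. In this case we also define $r_0$ and record that

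$$\tau=e^{-hd},\qquad r_0^2:=\int z^2\big|\widehat{\sqrt q}(z)\big|^2dz=\frac I{16\pi^2},\qquad b(q)=e^h\sqrt{2\pi e}\;r_0. \tag{8}$$

### C.2 A Comparison Principle

**Lemma 7.** *Let $0<\eta\le1/10$ and $\|g\|_{\mathcal H}\le1+\eta$. Let $G$ be a set of at least $(1-\eta)N$ indices with $g(x_i)\ne0$. Suppose that $u=u^*$, or that $u=u^+$ and $g(x_i)\ge0$ for all $i\le N$. Then*
$$S:=\frac1N\sum_{i\in G}\Big|\frac{u(x_i)}{g(x_i)}\Big|\ge1-4\sqrt\eta .$$

*Proof.* For $u^+$, Cauchy–Schwarz and (3) give $(1-\eta)^2\le S\langle u,g\rangle_{\mathcal H}\le(1+\eta)S$, which suffices.

For $u^*$, the inequality $L(u)\le L(f/\|f\|_{\mathcal H})$ reads
$$\frac1N\sum_i\log\Big|\frac{f(x_i)}{u(x_i)}\Big|\le\log\|f\|_{\mathcal H}.$$
Take $f=g+tu$ and average over $t$ uniform in $[-\eta^2,\eta^2]$. With $F(y)=\mathbb E_t\log|y+t|$, this gives $\frac1N\sum_iF(g(x_i)/u(x_i))\le2\eta$.

We always have $F(y)\ge F(0)=2\log\eta-1$. We also have
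$$F(y)\ge1-2\eta-1/|y|\qquad(y\ne0).$$
For $|y|\ge\eta$, this follows from $|y+t|\ge(1-\eta)|y|$ and $\log|y|\ge1-1/|y|$. For $|y|<\eta$, it follows from the first bound and $1/\eta\ge2+2\log(1/\eta)$.

Using the second bound on $G$ and the first off $G$, we get $S\ge1-6\eta-2\eta\log(1/\eta)\ge1-4\sqrt\eta$. ∎

Write $w_-=\max(-w,0)$.

**Lemma 8.** *Suppose there are deterministic $w\in\mathcal H$ and $A\subset\{p>0\}$ such that*
$$\|w-v\|_2\to0,\qquad\|w\|_{\mathcal H}\to1,\qquad P(A)\to1,\qquad k_0|A|/N\to0 .$$
*Then $\||u^*|-v\|_2\to0$ in probability. Suppose in addition that the minimum norm interpolant $g_0$ of the values $w_-(x_i)$ has $\|g_0\|_{\mathcal H}\to0$ in probability. Then $\|u^+-v\|_2\to0$ in probability.*

*Proof.* Fix $\eta\le1/10$, and let $G=\{i:x_i\in A,\ w(x_i)\ge(1-\eta)v(x_i)\}$. Since $P(w<(1-\eta)v)\le\|w-v\|_2^2/\eta^2$, we have $|G|/N\to1$ in probability. Apply Lemma 7 with $g=w$ for $u^*$, and with $g=w+g_0$ for $u^+$. With probability tending to one,
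$$\frac1N\sum_{x_i\in A}\frac{|u(x_i)|}{v(x_i)}\ge(1-\eta)(1-4\sqrt\eta).$$
By (4),
$$\mathbb E\sup_{\|f\|_{\mathcal H}\le1}\Big(\frac1N\sum_{x_i\in A}\frac{|f(x_i)|}{v(x_i)}-\int_A|f|v\Big)\le\frac2N\,\mathbb E\Big\|\sum_{x_i\in A}\frac{\sigma_ik_{x_i}}{v(x_i)}\Big\|_{\mathcal H}\le2\sqrt{\frac{k_0|A|}N}.$$
The supremum is non-negative, so it tends to zero in probability. As $\eta$ is arbitrary, $\int|u^*|v\ge1-o_P(1)$.

For $u^+$, which is positive at the samples, use the same bound without absolute values, together with $\int_{A^c}|u^+|v\le\sqrt{P(A^c)}$. This gives $\int u^+v\ge1-o_P(1)$. Both claims follow from $\|u\|_2\le1$. ∎

### C.3 Proof of Theorem 4(ii)

By (8), we can choose $r_0<r_2<r_1$ and $t>0$ with $e^{h+2t}\sqrt{2\pi e}\,r_1<b$. Take $\rho=r_1\sqrt d$ and $A=A_t$. By (2) and (7), $k_0|A|/N\to0$ and $P(A)\to1$.

Let $\hat w=\hat v\,1_{\{|z|\le r_2\sqrt d\}}$. The law of large numbers for the product density $|\hat v|^2$ gives $\|w-v\|_2\to0$. Also $\|w\|_2^2\le\|w\|_{\mathcal H}^2\le1+(r_2/r_1)^d$. Lemma 8 applies. ∎

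### C.4 Proof of Theorem 2

Translating and rescaling the data only changes $a$. We may therefore assume that $v(x)=2^{d/4}e^{-\pi|x|^2}$. Then $\hat v=v$ and $\tau=(2/e)^{d/2}$. Fix $\zeta\in(0,1)$ with $(e/2)(1+\zeta)e^{\zeta^2}<b$, and set
$$\ell=\frac{\zeta d}2,\qquad T=\frac d4\Big(1+2\zeta+\frac{\zeta^2}2\Big),\qquad1+\gamma=\frac{(1+\zeta)^2}{1+2\zeta+\zeta^2/2}.$$
Note that $0<\gamma<\zeta^2$.

*Step 1: a band limited approximation of $v$.* Let $Y$ have the Gamma distribution with shape $\ell+1$ and scale $1$. Define
$$\hat w(z)=\frac{2^{d/4}}{\Gamma(\ell+1)}\int_0^T(t-\pi|z|^2)_+^\ell\,e^{-t}dt=\hat v(z)\Pr(Y\le T-\pi|z|^2).$$
Let $Z$ be independent of $Y$ with density $\hat v^2$. Then $Y+\pi|Z|^2$ has mean $T-\zeta^2d/8+1$ and variance $O(d)$. Hence $\|w\|_2\le1$ and
$$\|w-v\|_2^2\le\Pr(Y+\pi|Z|^2>T)\to0.$$

*Step 2: $w$ is negative only where $p$ is atypically small.* Put $\nu=d/2+\ell$. The inverse Fourier transform of $(t-\pi|z|^2)_+^\ell$ is a positive multiple of $|x|^{-\nu}J_\nu(2\sqrt{\pi t}\,|x|)$ (Stein and Weiss, 1971, Theorem IV.4.15). The Bessel function $J_\nu$ is positive on $(0,\nu]$ (Watson, 1944, §15.3). So $w(x)\ge0$ when $2\sqrt{\pi T}\,|x|\le\nu$, that is, when $\pi|x|^2\le(1+\gamma)d/4$. Consequently

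$$w(x)<0\ \Longrightarrow\ p(x)\le\tau e^{-\gamma d/2}. \tag{9}$$

*Step 3: the choice of $a$.* Choose $\rho$ so that $k_0=N\tau e^{-\gamma d/4}$, and take $A=A_{\gamma/8}$. Then $k_0|A|/N\le e^{-\gamma d/8}$. By (2),
$$\frac\rho{\sqrt d}\to\frac{b\,e^{-\gamma/4}}{e\sqrt\pi}>\frac{1+\zeta}{2\sqrt\pi}.$$
The support of $\hat w$ has radius $\sqrt{T/\pi}\le(1+\zeta)\sqrt d/(2\sqrt\pi)$. So $\hat k\to1$ uniformly on this support, and $\|w\|_{\mathcal H}\to1$.

*Step 4: repairing the negative values.* With probability at least $1-N^22^{d/2}\omega_d\to1$, all pairwise distances between samples are at least $1$. On this event, the matrix of the Gaussian kernel $d^de^{-\pi d^2|x-y|^2}$ at the samples has least eigenvalue at least $d^d/2$, by diagonal dominance. The Fourier transform of this kernel satisfies
$$e^{-\pi|z|^2/d^2}\le M\hat k(z),\qquad M=1+\Big(\frac{md^2}{\pi e\rho^2}\Big)^m .$$
So the SDO kernel matrix has least eigenvalue at least $d^d/(2M)$. Using (2), $m\le d/2+1$ and $\rho^2\asymp d$, we get
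$$k_0M\le2(d+1)\,(2md)^{d/2}\,\frac{md^2}{\pi e\rho^2}=O(d^{\,d+3}).$$
The minimum norm interpolant therefore satisfies
$$\|g_0\|_{\mathcal H}^2\le O(d^3)\cdot\frac1{k_0}\sum_iw_-(x_i)^2 .$$
By (9), the last factor has expectation at most $N\tau e^{-\gamma d/2}/k_0=e^{-\gamma d/4}$. Thus $\|g_0\|_{\mathcal H}\to0$ in probability, and Lemma 8 applies. ∎

## D Complete Failure Below the Threshold

We write $\mathrm{neg}$ for a negligible quantity. A non-negative variable with exponentially small mean is negligible. Sums of two negligible quantities are negligible, as are their square roots and their multiples by polynomials in $d$. No constant in this section depends on the kernel.

### D.1 Bumps with Arbitrary Signs

For $\varepsilon\in\{\pm1\}^N$, let $\Phi_\varepsilon=N^{-1/2}\sum_i\varepsilon_i\xi_i$, with $\xi_i$ as in Section B.2. Let $\Phi_\varepsilon^J$ be the part of this sum with $i\in J$.

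**Lemma 9.** *Both in the norm of $\mathcal H$ and in that of $L_2$,*
$$\mathbb E\max_\varepsilon\Big|\|\Phi_\varepsilon\|^2-\frac1N\sum_i\|\xi_i\|^2\Big|\le20\sqrt\delta .$$

*Proof.* In either space, for a fixed bounded set $\mathcal G$, (4) and (5) give

$$\mathbb E\sup_{g\in\mathcal G}\max_\varepsilon\langle g,\Phi^J_\varepsilon\rangle\le\sqrt\delta\,\sup_{g\in\mathcal G}\|g\|+2\,\mathbb E\sup_{g\in\mathcal G}\langle g,\Phi^J_\sigma\rangle. \tag{10}$$

Taking the unit ball shows that $\mathbb E\max_\varepsilon\|\Phi_\varepsilon^J\|\le3$ for every $J$. Next, condition on the samples outside $J$ and take $\mathcal G=\{\Phi_\varepsilon^{J^c}\}_\varepsilon$. Using (5) again,
$$\mathbb E\max_\varepsilon\big|\langle\Phi_\varepsilon^{J^c},\Phi_\varepsilon^J\rangle\big|\le3\sqrt\delta+\frac2{\sqrt N}\sum_{i\notin J}\mathbb E|\langle\xi_i,\Phi_\sigma^J\rangle|\le5\sqrt\delta .$$
The difference in the statement equals four times the average of $\langle\Phi_\varepsilon^{J^c},\Phi_\varepsilon^J\rangle$ over all subsets $J$. ∎

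**Lemma 10.** *Assume (7), that $N^{1/d}\to b<\infty$, and that $\delta$ is exponentially small in $d$. Then $\max_\varepsilon\int|\Phi_\varepsilon|v$ is negligible.*

*Proof.* Put $\kappa=k^2/k_0$ and $\bar\kappa=\frac1N\sum_i\kappa(\cdot-x_i)$. Both have integral at most $1$, since $\hat k^2\le\hat k$. Apply (10) in $L_2$ to $\mathcal G=\{g:|g|\le v\}$, and then Jensen's inequality in $\sigma$. This gives
$$\mathbb E\max_\varepsilon\int|\Phi_\varepsilon|v\le\sqrt\delta+2\,\mathbb E\int v\sqrt{\bar\kappa}.$$

Let $r=1/(2b)$, $t=r^2/128$, $A=A_t$ and $V=e^{td}/\tau\ge|A|$. Define
$$W=\{\kappa>1/(r^dV)\},\qquad U=\bigcup_i(x_i+W),\qquad\kappa_1=\kappa1_{W^c}.$$
By Cauchy–Schwarz,
$$\int v\sqrt{\bar\kappa}\le\sqrt{P(A^c\cup U)}+\Big(\int_{A\setminus U}\bar\kappa\Big)^{1/2}.$$
The first term is exponentially small, because $P(A\cap U)\le\tau e^{td}N|W|\le Nr^de^{2td}$.

For the second term, let $D$ be the centred ball of volume $V$, and let $R$ be its radius. The Riesz rearrangement inequality (Lieb and Loss, 2001, Theorem 3.7) gives
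$$\int_A1_A*\kappa_1\le\int|D\cap(D+y)|\,\kappa_1^*(y)\,dy,$$
where $\kappa_1^*$ is the symmetric decreasing rearrangement. Since $\kappa_1^*\le1/(r^dV)$, its mass on $\{|y|\le rR/2\}$ is at most $2^{-d}$. For all other $y$, the set $D\cap(D+y)$ lies in a ball of radius $R\sqrt{1-r^2/16}$, whose volume is at most $Ve^{-4td}$. So the integral is at most $2Ve^{-4td}$, and
$$\mathbb E\int_{A\setminus U}\bar\kappa\le\int_Ap*\kappa_1\le P(A^c)+2e^{-2td}.\qquad∎$$

The next lemma compares the estimator with bumps of a second kernel $k'$. Allowing $k'\ne k$ will let us bound the normalising constant from below.

**Lemma 11.** *Assume (7) and fix $t>0$. Let $k,k'$ be admissible, with $k_0'\ge N\tau e^{2td}$ and*
$$\|f\|_{\mathcal H'}^2=\lambda\|f\|_{\mathcal H}^2+(1-\lambda)\|f\|_2^2$$
*for all $f$ and some $\lambda\in(0,1]$. Define $\Phi_\varepsilon$ using $k'$ and $\delta=e^{-td}$. Let $u$ be either estimator for $k$, and put $\tilde u=u/\sqrt\lambda$ and $\varepsilon_i=\operatorname{sign}u(x_i)$. Then*
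$$\|\tilde u-\Phi_\varepsilon\|_2\le\sqrt{1-\lambda}\,\|\tilde u\|_2+\mathrm{neg}.$$

*Proof.* Construct $O$, $\psi_i$ and $\Psi$ from $k'$. Since $O\supset A_t$, the number $1-\beta$ is exponentially small. By Lemmas 6 and 9,
$$\max_\varepsilon\|\Phi_\varepsilon\|_{\mathcal H'}\le1+\mathrm{neg},\qquad\|\Psi\|_{\mathcal H'}\le1+\mathrm{neg},\qquad\frac1N\sum_i\big(1-\|\psi_i\|_{\mathcal H'}^2\big)=\mathrm{neg}.$$
Take $\eta=e^{-cd}$ with $c>0$ small enough, $G=\{i:\|\psi_i\|_{\mathcal H'}^2\ge1-\eta\}$, and $g=\sqrt\lambda\,\Psi$. Then $\|g\|_{\mathcal H}\le\|\Psi\|_{\mathcal H'}$, and $g$ is non-negative at all samples. So the hypotheses of Lemma 7 hold outside an event of exponentially small probability. Together with (6), that lemma gives
$$\langle\tilde u,\Phi_\varepsilon\rangle_{\mathcal H'}=\frac1{\sqrt{Nk_0'}}\sum_{x_i\in O}|\tilde u(x_i)|\ge(1-\eta)(1-4\sqrt\eta).$$
Also $\|\tilde u\|_{\mathcal H'}^2=1+(1-\lambda)\|\tilde u\|_2^2$. Expanding the square,
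$$\|\tilde u-\Phi_\varepsilon\|_2^2\le\|\tilde u-\Phi_\varepsilon\|_{\mathcal H'}^2\le(1-\lambda)\|\tilde u\|_2^2+\mathrm{neg}.\qquad∎$$

### D.2 Proof of Theorem 3

Choose $t>0$ with $be^{5t}<e/2$. If $k_0\ge N\tau e^{2td}$, apply Lemma 11 with $k'=k$ and $\lambda=1$. Then $\int|u|v\le\int|\Phi_\varepsilon|v+\mathrm{neg}$, which is negligible by Lemma 10.

Otherwise $k_0|A_t|\le Ne^{3td}\le(e/2)^de^{-td}$. Lemma 5 with $s=td$ gives
$$\int|u|v\le e^{-t^{3/2}d/3}+\sqrt{P(A_t^c)},$$
which is exponentially small by (7). ∎

### D.3 Proof of Theorem 4(i)

By (8), we can choose $r_1<r_2<r_0$ and $t>0$ with $be^{3t}<e^h\sqrt{2\pi e}\,r_1$. Let $k'$ be the SDO kernel of the same order as $k$, with $\rho'=\max(\rho,r_1\sqrt d)$. By (2), $k_0'\ge N\tau e^{2td}$. So Lemma 11 applies with $\lambda=(\rho/\rho')^{2m}$.

*The normalising constant.* The fraction of samples outside $O$ is negligible. Hence (2) and Lemma 9 in $L_2$ give $\|\Phi_\varepsilon\|_2^2\ge1/(d+1)-\mathrm{neg}$. Lemma 11 gives $\|\Phi_\varepsilon\|_2\le2\|\tilde u\|_2+\mathrm{neg}$. Therefore, outside an event of exponentially small probability,

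$$\|\tilde u\|_2\ge\frac1{3\sqrt d}. \tag{11}$$

The ratio in the theorem is the same for $u$ and for $\tilde u$. We bound it in two cases.

*The case $\rho\ge r_1\sqrt d$.* Here $\lambda=1$. By Lemmas 10 and 11, $\int|\tilde u|v$ is negligible, and (11) completes this case.

*The case $\rho<r_1\sqrt d$.* Let $f$ be the part of $\tilde u$ with frequencies $|z|\le r_2\sqrt d$. Since $\|u\|_{\mathcal H}=1$,
$$\|\tilde u-f\|_2^2\le\frac1\lambda\Big(\frac\rho{r_2\sqrt d}\Big)^{2m}=\Big(\frac{r_1}{r_2}\Big)^{2m}\le\Big(\frac{r_1}{r_2}\Big)^d .$$

Put $g=v\operatorname{sign}f$. For $s>0$, the integral $\int e^{-s|z|^2}|\hat g|^2$ is the quadratic form of a positive Gaussian convolution kernel, evaluated at $g$. Since $|g|\le v$, it does not decrease when $g$ is replaced by $v$. Hence
$$\Big(\int|f|v\Big)^2\le\|f\|_2^2\int_{|z|\le r_2\sqrt d}|\hat g|^2\le\|f\|_2^2\Big(e^{sr_2^2}\int_{\mathbb R}e^{-sz^2}\big|\widehat{\sqrt q}(z)\big|^2dz\Big)^d .$$
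The last bracket equals $1$ at $s=0$, and its right derivative there is $r_2^2-r_0^2<0$. So for a small fixed $s$ it equals $e^{-2c}$ with $c>0$. As $\|f\|_2\le\|\tilde u\|_2$, on the event (11) we conclude that
$$\frac{\int|\tilde u|v}{\|\tilde u\|_2}\le e^{-cd}+3\sqrt d\,\Big(\frac{r_1}{r_2}\Big)^{d/2}.\qquad∎$$
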